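# Truthful Rules for Multicriterial Planar Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of Q decision makers assigns nonnegative weights to a fixed set of existing facilities, and a deterministic rule then places a new facility. We ask for which rules nobody can gain by reporting false weights.

For median objectives, a strictly convex norm and existing facilities which are not collinear, we prove that every truthful rule whose range contains the existing facilities has a dictator. In particular, a truthful selection of Pareto locations always optimizes the objective of one fixed decision maker. For normalized weights, the best truthful approximation factor for the total cost is then exactly 2Q − 1.

Strict convexity is also necessary if every non-collinear set is to force a dictator. Some set forces a dictator if and only if the unit ball is not a parallelogram. Center objectives behave differently: for the vertices of a non-obtuse Euclidean triangle we give an anonymous Pareto rule which no coalition can manipulate.

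**Keywords:** Location Theory, Multi Criteria Problems, Strategy-proofness

## 1 Introduction

The site of a new facility is often chosen by several people who disagree about the importance of its customers. Let $Ex=\{A_1,\dots,A_M\}$ be a set of $M\ge2$ existing facilities in a normed plane, and let $d_m(X)=\|X-A_m\|$. In the model of [Hamacher and Nickel, 1993], each decision maker $q\in\mathcal Q=\{1,\dots,Q\}$ supplies weights $w^q_m\ge0$ for a median or center objective

$$f^q(X)=\sum_m w^q_m d_m(X),\qquad g^q(X)=\max_m w^q_m d_m(X).$$

From these, lexicographic (lex), Pareto and max ordering (MO) locations are computed. The weights are treated as data, although the people who supply them have a stake in the result. Which ways of selecting a location make it safe for everybody to state their true weights?

A lex location for a fixed priority order has this property, but it leaves the decision essentially to the first decision maker. We show that for median objectives with $l_p$-distances, $1<p<\infty$, no truthful selection of Pareto locations avoids this unless the existing facilities are collinear.

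For unrestricted preferences, dictatorship is the theorem of [Gibbard, 1973] and [Satterthwaite, 1975]. The closest spatial results are those of [Border and Jordan, 1983] and [Zhou, 1991], which use quadratic preferences with a free ideal point and level curves of variable shape. These results do not apply here, since a rule has to be truthful only on a family of preferences with $M-1$ parameters. For $M=3$ this is no more than in the model where each agent measures the Euclidean distance to a single private point. There the coordinatewise median is truthful and approximates the total cost within $\sqrt2$ (see [Meir, 2019] and, for recent developments, [Jia, 2026]). Dictatorship appears in that model when manipulation by coalitions is also excluded [Tang et al., 2020].

Agents with several locations have been studied on the line, where the factor 3 can be achieved truthfully ([Dekel et al., 2010], [Procaccia and Tennenholtz, 2013]; see also [Yan and Chen, 2020]). Also related are the dictatorship on cycles of networks [Schummer and Vohra, 2002] and Hylland's random dictatorship theorem for linear preferences over lotteries (see [Dutta et al., 2007]). We are not aware of earlier results on private weights for fixed facilities in the plane.

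Section 2 contains definitions and two standard tools. Section 3 analyses rules for two decision makers along the sides of a triangle. In Section 4 we pass to Q decision makers and prove the main theorem. Section 5 determines the norms to which it extends, and Section 6 treats center objectives. We end with a summary and open questions.

## 2 Definitions and Basic Results

Throughout, $Q\ge2$. A **report** is a nonzero vector of nonnegative weights. In Sections 2–5 we write it as the function $f=\sum_m w_md_m$. Thus $d_m$ is the report which puts weight 1 on $A_m$ only. Reports are added and scaled as vectors, and additive constants are ignored.

A **rule** $F$ assigns a point of $\mathbb R^2$ to every profile $(f^1,\dots,f^Q)$ of reports. There are no payments. We denote by $R$ the closure of the range of $F$.

- $F$ is **truthful** (strategy-proof) if for all profiles, all $q$ and all reports $f'$,
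$$f^q\big(F(f^1,\dots,f^q,\dots,f^Q)\big)\le f^q\big(F(f^1,\dots,f',\dots,f^Q)\big).$$
- $F$ is **admissible** if it is truthful and $Ex\subseteq R$.
- $F$ is **unanimous** if $F(f,\dots,f)$ always minimizes $f$ on $\mathbb R^2$, and **anonymous** if it is invariant under permutations of the reports.
- Decision maker $q$ is a **dictator** if the outcome always minimizes $f^q$ on $R$.
- The set $Ex$ is **dictatorial** if, for every $Q$, every admissible rule has a dictator.

A Pareto location is one at which no objective can be improved without worsening another. An MO location minimizes $\max_qf^q$. A lex location for a permutation $\pi$ minimizes $(f^{\pi(1)},\dots,f^{\pi(Q)})$ lexicographically. A rule which always selects a location of one of these kinds is unanimous, and a truthful unanimous rule is admissible.

**Lemma 2.1.** *Let $F$ be truthful and fix the reports outside a nonempty set $S\subseteq\mathcal Q$. If all members of $S$ report $g$, the outcome minimizes $g$ on the closure of the set of outcomes which $S$ can obtain by arbitrary reports. In particular, $F(g,\dots,g)$ minimizes $g$ on $R$.*

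**Proof.** Start from arbitrary reports of $S$ and change them to $g$ one at a time. By truthfulness, the value of $g$ at the outcome never increases. □

The next lemma combines the envelope formula (cf. [Milgrom and Segal, 2002]) with the usual penalty argument.

**Lemma 2.2.** *Let $K\subseteq\mathbb R^2$ be closed and let $\psi,\chi\ge0$ be continuous. For each $t\ge0$ let $X_t$ minimize $\psi+t\chi$ on $K$, with value $V(t)$.*

1. *$\chi(X_t)$ is nonincreasing in $t$, and $V(T)-V(0)=\int_0^T\chi(X_t)\,dt$.*
2. *Suppose that $\chi$ has bounded level sets and $K_0=\{X\in K:\chi(X)=0\}\neq\emptyset$. Then, as $t\to\infty$, the points $X_t$ stay bounded, their accumulation points minimize $\psi$ on $K_0$, and $V(t)\to\min_{K_0}\psi$.*

**Proof.** For $s<t$, optimality gives
$$(t-s)\chi(X_t)\le V(t)-V(s)\le(t-s)\chi(X_s).$$
This yields the monotonicity, and Riemann sums yield the integral. With $\mu=\min_{K_0}\psi$ we have $\chi(X_t)\le\mu/t$ and $\psi(X_t)\le V(t)\le\mu$, which implies Part 2. □

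A report is **peaked at** $A_i$ if $A_i$ is its only minimizer in $\mathbb R^2$. By convexity it then increases strictly along every ray from $A_i$. By the triangle inequality, $g+td_i$ is peaked at $A_i$ as soon as $t$ exceeds the sum of the weights of $g$.

For $i\ne j$ the **detour**
$$e_{ij}=d_i+d_j-\|A_i-A_j\|\ \ge0$$
is a report. The pair $(i,j)$ is **straight** if $e_{ij}$ vanishes only on the segment $[A_i,A_j]$. This holds whenever the unit vector $u$ in direction $A_j-A_i$ is an extreme point of the unit ball. Indeed, if $e_{ij}(X)=0$ and $X\neq A_i,A_j$, then $u$ is a proper convex combination of the unit vectors in directions $X-A_i$ and $A_j-X$, so both equal $u$.

The norm is **strictly convex** if all unit vectors are extreme. In that case all pairs are straight, and $d_m$ is strictly convex on every line which avoids $A_m$.

A **straight triangle** consists of three non-collinear facilities all of whose pairs are straight. We number them $A_1,A_2,A_3$ and write $e_i=e_{jk}$ for $\{i,j,k\}=\{1,2,3\}$. Convexity and the form of the zero sets give two facts which are used throughout:

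- Along each of the two sides leaving $A_i$, the function $e_i$ decreases strictly from $e_i(A_i)$ to $0$.
- For $\alpha,\beta>0$, the report $\alpha e_j+\beta e_k$ is peaked at $A_i$.

## 3 Bicriterial Median Problems

In this section $Q=2$ and $F$ is admissible. As in [Barberà and Peleg, 1990], we use the **option sets**
$$O_1(g)=\overline{\{F(f,g): f \text{ a report}\}},\qquad O_2(f)=\overline{\{F(f,g): g\text{ a report}\}}.$$
The point $F(f,g)$ minimizes $f$ on $O_1(g)$ and $g$ on $O_2(f)$. If $f$ is peaked at $A_i$, then $F(f,f)=A_i$ by Lemma 2.1, so
$$A_i\in O_1(f)\cap O_2(f).\tag{3.1}$$

### 3.1 Thresholds on Straight Triangles

We first measure how far each decision maker can pull the facility along a segment.

**Lemma 3.1.** *Let $(i,j)$ be straight.*

1. *The point of $O_2(f)\cap[A_i,A_j]$ closest to $A_j$ is the same for all $f$ peaked at $A_i$. We denote it by $P_{ij}$.*
2. *If $P_{ij}=A_j$, then for every report $f'$, $A_i\in O_2(f')$ implies $A_j\in O_2(f')$.*

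**Proof.** For any $f'$ with $A_i\in O_2(f')$, let $P(f')$ be the point of $O_2(f')\cap[A_i,A_j]$ closest to $A_j$. By Lemma 2.2, $F(f',d_j+re_{ij})\to P(f')$ as $r\to\infty$. If $f$ is peaked at $A_i$, truthfulness gives $f(P(f))\le f(P(f'))$ in the limit. Hence $P(f')\in[P(f),A_j]$, and both parts follow. □

By symmetry, the point $P'_{ij}$ of $O_1(g)\cap[A_i,A_j]$ closest to $A_i$ is the same for all $g$ peaked at $A_j$. A third facility forces these two thresholds to agree.

**Lemma 3.2.** *In a straight triangle put $h_i=(e_j+e_k)/2$. Then for $\{i,j,k\}=\{1,2,3\}$:*

1. $P_{ij}=P'_{ij}$.
2. $e_i(P_{ij})=e_i(P_{ik})=\min\{e_i(X):X\in O_2(h_i)\}$.
3. $e_j(P_{ij})=e_j(P_{kj})=\min\{e_j(X):X\in O_1(h_j)\}$.

**Proof.** Let $i=1$. For $0<\theta<1$ the report $f_\theta=\theta e_2+(1-\theta)e_3$ is peaked at $A_1$. Define
$$X(\theta,s)=F(f_\theta,e_1+se_2),\qquad b(\theta)=\min\{e_1(X):X\in O_2(f_\theta)\}.$$
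Both parts of Lemma 2.2, applied to $K=O_2(f_\theta)$, give
$$e_1(P_{13})-b(\theta)=\int_0^\infty e_2(X(\theta,s))\,ds.\tag{3.2}$$

The point $X(\theta,s)$ also minimizes $e_3+\frac{\theta}{1-\theta}e_2$ on $O_1(e_1+se_2)$. Hence the integrand is nonincreasing in $\theta$. For $s>0$ this option set contains $A_3$ by (3.1), so
$$e_2(X(\theta,s))\le\tfrac{1-\theta}{\theta}\,e_3(A_3).$$
Thus the integrand tends to $0$ as $\theta\to1$, and for $\theta\ge\frac12$ it is dominated by the integrable function $e_2(X(\frac12,s))$. Consequently $b$ is nondecreasing and tends to $e_1(P_{13})$ as $\theta\to1$.

Exchanging the indices 2 and 3 shows that $b$ is nonincreasing and tends to $e_1(P_{12})$ as $\theta\to0$. So $b$ is constant, which proves Part 2.

The integral in (3.2) therefore vanishes. Its integrand is nonnegative and monotone in $s$, so it is zero for all $s>0$. Hence $X(\theta,1)$ lies on $[A_1,A_3]$ and minimizes $e_1$ on $O_2(f_\theta)\cap[A_1,A_3]$. This means that $X(\theta,1)=P_{13}$ for all $\theta$. On the other hand, Lemma 2.2 with $K=O_1(e_1+e_2)$ gives $X(\theta,1)\to P'_{13}$ as $\theta\to1$. This proves Part 1.

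Part 3 follows from Parts 1 and 2 by exchanging the decision makers. □

We say that $(i,j)$ has **type 1** if $P_{ij}=A_i$, has **type 2** if $P_{ij}=A_j$, and is **split** otherwise. In a straight triangle, Part 2 shows that $(i,j)$ and $(i,k)$ fall in the same case, and Part 3 shows this for $(i,j)$ and $(k,j)$. These two relations link
$$(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2).$$
So the whole triangle has type 1, has type 2, or is split.

### 3.2 Strictly Convex Norms

**Lemma 3.3.** *If the norm is strictly convex, no straight triangle is split.*

**Proof.** Suppose that $A_1,A_2,A_3$ is split. Order the side $I=[A_1,A_3]$ from $A_1$ to $A_3$ and put $Y=\min\{P_{13},P_{31}\}$. Then $Y\in R$ and $A_1<Y<A_3$. On $I$ the function $e_1$ is strictly decreasing and $e_3$ is strictly increasing. Both are strictly convex there, because $d_2$ is. We use reports
$$f_r=\psi+re_2,\qquad \psi=\alpha e_1+\beta e_3,\quad\alpha,\beta>0,$$
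and take limits $r\to\infty$ by Lemma 2.2.

*Step 1: $Y\in O_1(g)$ for every $g$ peaked at $A_1$.*

The closed set $O_1(g)\cap I$ contains $A_1$ and $P'_{31}=P_{31}\ge Y$. If it misses $Y$, it contains points $C<Y<D$ and nothing between them. Choose $\alpha,\beta$ with $\psi(C)=\psi(D)$. By strict convexity $\psi(Y)$ is smaller than this value, and after a slight increase of $\alpha$ we have
$$\psi(Y)<\psi(D)<\psi(C).$$
By convexity, $D$ is the only minimizer of $\psi$ on $O_1(g)\cap I$. So $F(f_r,g)\to D$.

The points $F(f_r,f_r)$ accumulate at a minimizer $D'$ of $\psi$ on $R\cap I$. Since $\psi(D')\le\psi(Y)$, we have $D'<D$, and hence $g(D')<g(D)$. For a suitable $r$, decision maker 2 with objective $g$ therefore gains by reporting $f_r$. This is a contradiction.

*Step 2: Decision maker 1 aims at $Y$.*

Now let $\alpha$ be the right derivative of $e_3$ along $I$ at $Y$, and let $-\beta$ be that of $e_1$. Then $\alpha,\beta>0$, and $Y$ is the only minimizer of $\psi$ on $I$.

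Let $\varepsilon>0$. The report $g=e_3+\varepsilon e_2$ is peaked at $A_1$, so Step 1 applies to it. The report $g'=e_1+\varepsilon e_2$ is peaked at $A_3$, so the first point of $O_1(g')\cap I$ is $P'_{13}=P_{13}\ge Y$. Hence
$$F(f_r,g)\to Y,\qquad F(f_r,g')\to P_{13}.\tag{3.3}$$

Put $Z_r=F(f_r,h_2)$. By Lemma 3.2, $P_{12}$ lies in $O_1(h_2)$ and minimizes $e_2$ there. So $f_r(Z_r)\le f_r(P_{12})$ implies
$$\psi(Z_r)\le\psi(P_{12})=\alpha e_1(P_{12})=\alpha e_1(P_{13}).\tag{3.4}$$
In particular the $Z_r$ are bounded. Let $Z$ be an accumulation point for $r\to\infty$.

Truthfulness of decision maker 2 and (3.3) give $g(Y)\le g(Z)$ and $g'(P_{13})\le g'(Z)$. Letting $\varepsilon\to0$, we obtain
$$e_3(Z)\ge e_3(Y)>0,\qquad e_1(Z)\ge e_1(P_{13}).$$
Thus $\psi(Z)>\alpha e_1(P_{13})$, contradicting (3.4). □

**Theorem 3.4.** *If the norm is strictly convex and $Ex$ is not collinear, every admissible rule for two decision makers satisfies*
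$$F(d_i,d_j)=A_i\ \text{ for all } i,j\qquad\text{or}\qquad F(d_i,d_j)=A_j\ \text{ for all } i,j.\tag{3.5}$$

**Proof.** By Lemma 3.3, every non-collinear triple has type 1 or 2. Triples with a common side have the same type. Given two different non-collinear triples $T$ and $T'$, delete from $T$ a point outside $T'$, and add a point of $T'$ off the line through the remaining two. This increases $|T\cap T'|$, so all non-collinear triples have the same type.

Every pair lies in such a triple. In the case of type 2 we get $A_j\in O_2(d_i)$, and hence $F(d_i,d_j)=A_j$. The case of type 1 is symmetric. □

## 4 Q-criteria Median Problems

### 4.1 Reduction to the Bicriterial Case

Condition (3.5) concerns only finitely many profiles. We now show that these profiles govern all others.

Let $F$ be admissible. A nonempty set $S\subseteq\mathcal Q$ is **decisive** if the outcome minimizes $g$ on $R$ whenever all members of $S$ report the same $g$. By Lemma 2.1, $\mathcal Q$ is decisive.

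For $\emptyset\neq S\ne\mathcal Q$, let $F_S(\mathbf f,g)$ be the outcome when all members of $S$ report $g$ and the others report the list $\mathbf f$. If the others all report $f$, we write $F_S(f,g)$. By Lemma 2.1, $(f,g)\mapsto F_S(f,g)$ is an admissible rule for two decision makers, and
$$d_i(F_S(d_i,g))\le d_i(F_S(\mathbf f,g))\qquad\text{for all } i,\mathbf f,g.\tag{4.1}$$

**Lemma 4.1.** *If $F_S(d_i,d_j)=A_j$ for all $i,j$, then $S$ is decisive.*

**Proof.** We must show that the regret
$$\rho(\mathbf f,g)=g(F_S(\mathbf f,g))-\min_R g\ \ge0$$
vanishes. Fix $g$ and $i$, put $g_t=g+td_i$, and let $Y_t$ be any minimizer of $g_t$ on $R$. Lemma 2.2, applied to both terms of the regret, gives
$$\rho(\mathbf f,g_T)-\rho(\mathbf f,g)=\int_0^T\big[d_i(F_S(\mathbf f,g_t))-d_i(Y_t)\big]\,dt.\tag{4.2}$$

*Step 1: If $\rho(d_i,g)=0$ and $F_S(\mathbf f,d_i)=A_i$, then $\rho(\mathbf f,g_t)=0$ for all $t\ge0$.*

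First use (4.2) with $d_i$ in place of $\mathbf f$ and with $Y_t=F_S(g_t,g_t)$. The integrand is nonpositive by (4.1), so $\rho(d_i,g_t)=0$ for all $t$.

We may therefore use (4.2) again, for the given $\mathbf f$, with $Y_t=F_S(d_i,g_t)$. Now the integrand is nonnegative, so $\rho(\mathbf f,g_t)$ is nondecreasing in $t$. For large $t$ the report $g_t$ is peaked at $A_i$, which $S$ can obtain against $\mathbf f$. Hence $\rho(\mathbf f,g_t)=0$ for large $t$, and so for all $t$.

*Step 2: $\rho(d_j,g)=0$ for all $j$ and $g$.*

By hypothesis and Lemma 2.1, this holds if $g$ is a multiple of some $d_m$. If it holds for $g$ and all $j$, then Step 1 with $\mathbf f=d_j$ proves it for $g+td_i$ and all $j$. Every report is reached in finitely many such steps.

*Step 3: Arbitrary $\mathbf f$.*

Call $\mathbf f$ good if $\rho(\mathbf f,g)=0$ for all $g$. By Steps 1 and 2, $\mathbf f$ is good as soon as $F_S(\mathbf f,d_i)=A_i$ for one index $i$. In particular $(d_1,\dots,d_1)$ is good.

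Let $\mathbf f'$ arise from a good list $\mathbf f$ by changing one report to $f=\sum w_md_m$. Choose $i$ with $w_i>0$ and put $Z=F_S(\mathbf f',d_i)$. By (4.1) and the hypothesis, $d_m(Z)\ge d_m(A_i)$ for all $m$. By truthfulness,
$$f(Z)\le f(F_S(\mathbf f,d_i))=f(A_i).$$
Together these force $d_i(Z)=0$, so $\mathbf f'$ is good. Hence all lists are good. □

**Theorem 4.2.** *Suppose that $Ex$ contains a straight triangle and that every admissible rule for two decision makers satisfies (3.5). Then $Ex$ is dictatorial.*

**Proof.** Let $F$ be admissible. By (3.5) and Lemma 4.1, one of any two complementary nonempty subsets of $\mathcal Q$ is decisive.

Let $S$ be a minimal decisive set. Suppose that it is the disjoint union of nonempty sets $S_1$ and $S_2$, and put $S_3=\mathcal Q\setminus S$. Since $S_1$ and $S_2$ are not decisive, $S_2\cup S_3$ and $S_1\cup S_3$ are. In particular $S_3\neq\emptyset$, and the union of any two of the three sets is decisive.

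Let the members of $S_1$, $S_2$ and $S_3$ report, respectively,
$$e_3+\varepsilon e_2,\qquad e_1+\varepsilon e_3,\qquad e_2+\varepsilon e_1.$$
These reports are peaked at $A_1$, $A_2$ and $A_3$. Thus $S_1$ can obtain $A_2$ by copying $S_2$. Likewise $S_2$ can obtain $A_3$, and $S_3$ can obtain $A_1$. By Lemma 2.1 the outcome $X$ satisfies
$$e_3(X)\le\varepsilon e_2(A_2),\qquad e_1(X)\le\varepsilon e_3(A_3),\qquad e_2(X)\le\varepsilon e_1(A_1).$$
The three sides have no common point, so $e_1+e_2+e_3$ has a positive minimum. For small $\varepsilon$ this is a contradiction. Hence $S$ has only one member, who is a dictator. □

### 4.2 Truthful Rules for Strictly Convex Norms

Theorems 3.4 and 4.2 together give the main result.

**Theorem 4.3.** *Let the norm be strictly convex, for instance $l_p$ with $1<p<\infty$, and let the existing facilities be non-collinear. Then every truthful rule for median objectives with $Ex\subseteq R$ has a dictator.*

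**Corollary 4.4.** *Under the same assumptions on the norm and on $Ex$, the following holds.*

1. *If $F$ is truthful and unanimous, in particular if it truthfully selects Pareto locations, there is a fixed $q$ such that the outcome always minimizes $f^q$ on $\mathbb R^2$. Whenever the facilities with $w^q_m>0$ are not collinear, the outcome is the lex location for every $\pi$ with $\pi(1)=q$.*
2. *Every selection of lex locations for a fixed $\pi$ is truthful.*
3. *No selection of MO locations is truthful.*

**Proof.** 1. Unanimity gives $\min_Rf=\min_{\mathbb R^2}f$ for every report. Under the additional condition, $f^q$ is strictly convex on every line and has only one minimizer.

2. Whatever $\pi(k)$ reports, the outcome lies in the set of lexicographic minimizers of the preceding objectives. The true report obtains a best point of this set.

3. Such a rule would have a dictator. Let the dictator report $d_1$ and everybody else $d_2$. The outcome is $A_1$, but the midpoint of $[A_1,A_2]$ has a smaller MO value. □

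We can also determine the price of truthfulness. Restrict the reports to weights with sum 1. A rule has **factor** $c$ if $\sum_qf^q$ at the outcome is always at most $c$ times its minimum on $\mathbb R^2$.

**Corollary 4.5.** *For a strictly convex norm and any non-collinear $Ex$, the smallest factor of a truthful rule is $2Q-1$.*

**Proof.** Extend a truthful rule with a finite factor to all reports by normalizing them. The extension is truthful and $F(d_m,\dots,d_m)=A_m$, so it has a dictator. Let the dictator report $(\frac12+\varepsilon)d_1+(\frac12-\varepsilon)d_2$ and the others $d_2$. The outcome is $A_1$. Comparison with $A_2$ gives
$$c\ge\frac{Q-\frac12-\varepsilon}{\frac12+\varepsilon},$$
which tends to $2Q-1$ as $\varepsilon\to0$.

Conversely, let $X$ minimize $f^1$ and let $X^*$ minimize the sum. The triangle inequality gives $\|X-X^*\|\le f^1(X)+f^1(X^*)\le2f^1(X^*)$. Hence $f^q(X)\le f^q(X^*)+2f^1(X^*)$ for $q\ge2$. Summing, and adding $f^1(X)\le f^1(X^*)$, gives the factor $2Q-1$. □

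## 5 Median Problems with Other Norms

The positive results of this section use the following rule of [Moulin, 1980].

**Algorithm 5.1.** *Truthful choice on a line*

1. *Given convex functions $\varphi^1,\dots,\varphi^Q$ on $\mathbb R$ with bounded level sets, compute the smallest minimizer $t^q$ of each.*
2. **Output:** *the $\lceil Q/2\rceil$-th smallest of $t^1,\dots,t^Q$.*

A false report by $q$ can move the output only away from $t^q$, which does not decrease $\varphi^q$. Note also that an anonymous admissible rule has no dictator. Otherwise everybody would be one, which fails at a profile containing $d_1$ and $d_2$.

**Theorem 5.1.** *For median objectives and a given norm on $\mathbb R^2$, the following holds.*

1. *Every non-collinear set $Ex$ is dictatorial if and only if the norm is strictly convex.*
2. *Some set $Ex$ is dictatorial if and only if the unit ball is not a parallelogram. In that case there is such a set with six points.*

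**Proof.** 1. One direction is Theorem 4.3. If the norm is not strictly convex, there are unit vectors $x\ne y$ with $\|x+y\|=2$. The points $A_1=-x$, $A_2=0$, $A_3=y$ are not collinear and satisfy $\|A_i-A_j\|=|i-j|$.

Put $\varphi^q(t)=\sum_mw^q_m|t-m|$, so that $\varphi^q(k)=f^q(A_k)$. Algorithm 5.1 outputs some $k\in\{1,2,3\}$. Selecting $A_k$ is an anonymous admissible rule.

2. If the unit ball is a parallelogram, the norm is $l_1$ in suitable coordinates. Each objective is then a sum of convex functions of the two coordinates. Applying Algorithm 5.1 to each coordinate gives an anonymous, unanimous and truthful rule for every $Ex$ (cf. [Border and Jordan, 1983]).

Otherwise the unit ball has three pairwise non-parallel extreme points. Take a triangle $A_1,A_2,A_3$ with sides in these directions, and let $Ex$ consist of its vertices and the midpoints of its sides. The large triangle and the four small triangles of the subdivision are straight.

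Let $F$ be admissible for two decision makers. Each corner triangle shares a side with the middle one. So the four small triangles all have type 1, all have type 2, or are all split. To exclude the last possibility, let $A_4$ be the midpoint of $[A_1,A_3]$ and consider $P_{13}=P'_{13}$.

*Case 1: $P_{13}\in[A_1,A_4]$.* Then $O_1(d_3)$ meets $[A_1,A_4]$. By Lemma 2.2, the points $F(d_4+re_{14},d_3)$ accumulate at some $Z\in O_1(d_3)\cap[A_1,A_4]$. The first report is peaked at $A_4$, so (3.1) gives $d_3(Z)\le d_3(A_4)$. Hence $Z=A_4$ and $P_{43}=P'_{43}=A_4$. So $(4,3)$ is not split.

*Case 2: $P_{13}\in[A_4,A_3]$.* The symmetric argument with $F(d_1,d_4+re_{43})$ gives $P_{14}=A_4$. So $(1,4)$ is not split.

After exchanging the decision makers if necessary, all small triangles have type 2. The set $O_2(d_i)$ contains $A_i$. By Lemma 3.1(2), applied along the sides of the small triangles, it contains all six facilities. So (3.5) holds, and Theorem 4.2 applies. □

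The two constructions in this proof also give truthful anonymous rules for collinear facilities and for the squared Euclidean distance, respectively.

Split triangles do occur without strict convexity. For any triangle, take the hexagon with vertices $A_i-A_j$, $i\neq j$, as unit ball. On the triangle we then have $d_m=1-\lambda_m$, where $\lambda_1,\lambda_2,\lambda_3$ are the barycentric coordinates. All objectives are affine there, so it is truthful to let each decision maker name a vertex of largest weight and to select the average of the named vertices. This is a random dictatorship, with the lottery read as a point of the triangle.

## 6 Center Problems with Three Existing Facilities

We now interpret the reported weights as center objectives $g^q$. Let the norm be Euclidean, and let $Ex$ be the vertex set of a triangle $\Delta$ without an obtuse angle. For median objectives this set is dictatorial.

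Call $A_m$ **critical** for $q$ at $X$ if $w^q_m>0$ and $w^q_md_m(X)=g^q(X)$. Call $X$ **balanced** if
$$X=\frac1Q\sum_{q}B^q,$$
where each $B^q$ lies in the convex hull of the facilities critical for $q$ at $X$.

The idea of letting each agent spend an equal share on critical items is taken from the rule for Leontief preferences in [Brandt et al., 2024]. The following lemma makes it work for distances.

**Lemma 6.1.** *Let $U\ne V$ be points of $\Delta$ with $d_i(V)\ge d_i(U)$ and $d_j(V)\ge d_j(U)$, where $\{i,j,k\}=\{1,2,3\}$. Then $\lambda_k(V)>\lambda_k(U)$.*

**Proof.** Take $A_i=(0,0)$, $A_j=(L,0)$ and $A_k$ above the axis. Write $U=(x,h)$ and $V=(x',h')$. As no angle is obtuse, $x,x'\in[0,L]$. By symmetry we may assume $x'\le x$. Then $h'^2-h^2\ge x^2-x'^2\ge0$, and $h'=h$ would imply $U=V$. Finally, $\lambda_k$ is proportional to the height. □

**Theorem 6.2.** *For Euclidean center objectives on the vertices of a non-obtuse triangle, every profile has exactly one balanced point, and it is a Pareto location. The rule which selects it is anonymous and truthful. Moreover, if a group changes the outcome by misreporting, one of its members becomes strictly worse off.*

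**Proof.** Assign to $X\in\Delta$ the set of all averages $\frac1Q\sum B^q$ as above. These sets are nonempty and convex. The graph of this correspondence is closed, since a facility which is not critical at $X$ is not critical near $X$. By the fixed point theorem of [Kakutani, 1941], a balanced point $X$ exists.

The point $X$ is a convex combination of facilities which are critical for somebody. For any $Y\ne X$, one of these satisfies $\langle A_m-X,Y-X\rangle\le0$, and so $d_m(Y)>d_m(X)$. Thus $g^q(Y)>g^q(X)$ for some $q$, and $X$ is a Pareto location.

Now let $X'=\frac1Q\sum C^q$ be balanced for a second profile, and suppose that $g^q(X')\le g^q(X)$ for every $q$ whose report has changed. We show that $X'=X$. This proves uniqueness, and hence anonymity, as well as the incentive statements.

Put $J=\{m:d_m(X')\le d_m(X)\}$ and $\lambda_J=\sum_{m\in J}\lambda_m$.

- If $g^q(X')\le g^q(X)$, all facilities critical for $q$ at $X$ have their index in $J$. So $\lambda_J(B^q)=1$.
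- If $g^q(X')>g^q(X)$, the report of $q$ is unchanged, and no facility critical for $q$ at $X'$ has its index in $J$. So $\lambda_J(C^q)=0$.

In both cases $\lambda_J(C^q)\le\lambda_J(B^q)$. Therefore $\lambda_J(X')\le\lambda_J(X)$.

Suppose that $X'\ne X$. If $|J|\in\{0,3\}$, Lemma 6.1 makes all three barycentric coordinates change strictly in the same direction, which is impossible. If $J=\{k\}$, it gives $\lambda_k(X')>\lambda_k(X)$. If $J=\{i,j\}$, it gives $\lambda_k(X')<\lambda_k(X)$. In either case $\lambda_J(X')>\lambda_J(X)$, a contradiction. □

## 7 Conclusions

We have studied the multicriterial location model when the weights are private. For median objectives with a strictly convex norm, three non-collinear existing facilities suffice to make every truthful selection of Pareto locations dictatorial. No continuity of the rule was assumed, and the proofs in Sections 2–4 hold unchanged in $\mathbb R^n$. Among planar norms, $l_1$ and its linear images, such as $l_\infty$, are the only ones which allow a truthful, unanimous and anonymous rule for every set of existing facilities.

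Several questions remain open. For norms which are neither strictly convex nor of parallelogram type, we have shown that non-collinear sets of both kinds exist, but we have not classified them. For center objectives we do not know whether Theorem 6.2 has an analogue for obtuse triangles or for four or more non-collinear facilities. It would also be interesting to characterize the randomized rules which are truthful in expectation for a fixed set of facilities.

## References

[Barberà and Peleg, 1990] Barberà, S. and Peleg, B. (1990). Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7:31–38.

[Border and Jordan, 1983] Border, K. C. and Jordan, J. S. (1983). Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 50:153–170.

[Brandt et al., 2024] Brandt, F., Greger, M., Segal-Halevi, E., and Suksompong, W. (2024). Optimal budget aggregation with star-shaped preferences. arXiv:2402.15904.

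[Dekel et al., 2010] Dekel, O., Fischer, F., and Procaccia, A. D. (2010). Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76:759–777.

[Dutta et al., 2007] Dutta, B., Peters, H., and Sen, A. (2007). Strategy-proof cardinal decision schemes. *Social Choice and Welfare*, 28:163–179.

[Gibbard, 1973] Gibbard, A. (1973). Manipulation of voting schemes: a general result. *Econometrica*, 41:587–601.

[Hamacher and Nickel, 1993] Hamacher, H. W. and Nickel, S. (1993). Multicriterial planar location problems. Preprint 243, Fachbereich Mathematik, Universität Kaiserslautern.

[Jia, 2026] Jia, J. (2026). Strategyproof aggregation in Euclidean spaces: rigidity and median optimality. arXiv:2609.19394.

[Kakutani, 1941] Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459.

[Meir, 2019] Meir, R. (2019). Strategyproof facility location for three agents on a circle. arXiv:1902.08070.

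[Milgrom and Segal, 2002] Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, 70:583–601.

[Moulin, 1980] Moulin, H. (1980). On strategy-proofness and single peakedness. *Public Choice*, 35:437–455.

[Procaccia and Tennenholtz, 2013] Procaccia, A. D. and Tennenholtz, M. (2013). Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4).

[Satterthwaite, 1975] Satterthwaite, M. A. (1975). Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 10:187–217.

[Schummer and Vohra, 2002] Schummer, J. and Vohra, R. V. (2002). Strategy-proof location on a network. *Journal of Economic Theory*, 104:405–428.

[Tang et al., 2020] Tang, P., Yu, D., and Zhao, S. (2020). Characterization of group-strategyproof mechanisms for facility location in strictly convex space. In *Proceedings of the 21st ACM Conference on Economics and Computation*. arXiv:1808.06320.

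[Yan and Chen, 2020] Yan, X. and Chen, Y. (2020). Strategyproof facility location mechanisms with richer action spaces. arXiv:2002.07889.

[Zhou, 1991] Zhou, L. (1991). Impossibility of strategy-proof mechanisms in economies with pure public goods. *Review of Economic Studies*, 58:107–119.
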